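# Approximating the Minimal Rank with Several Pairs of Singular Weights Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

De Leeuw studied fixed rank approximation with one pair of singular weights matrices, in an unrestricted and a restricted version. We allow $k$ pairs, and ask for the smallest rank that gives zero loss in the first version, or a feasible matrix in the second. For rational $n\times m$ data this rank can be found with additive error $O((n+m)^{4/5})$, in expected polynomial time, if $k\le3$ in the unrestricted version and if $k\le4$ in the restricted version. With one more pair it is NP-hard to achieve an error below a fixed fraction of $n+m$. With five pairs both ranks are NP-hard to approximate within any constant factor.

## Keywords

matrix, singular weights, minimal rank, hardness of approximation, four subspace problem

## 1: Introduction

Let $X$ be a rational $n\times m$ matrix. For $i=1,\dots,k$ let $A_i$ and $B_i$ be rational matrices of row-weights and column-weights, with $n$ and $m$ columns. The loss of an approximation $Y$ is

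$$\sigma(Y)=\sum_{i=1}^k\|A_i(X-Y)B_i'\|. \tag{1}$$

For $k=1$ De Leeuw (1984) minimizes (1) over the matrices of rank at most $\rho$, in every orthogonally invariant norm. He also considers a restricted problem, in which $X-Y$ must have the form $A_1'FB_1$, and he ends by asking for a better treatment of its rank condition. We investigate how many pairs of weights such a theory can accommodate. Two numbers come before any choice of norm:

$$\mu=\min\{\operatorname{rank}Y:\ \sigma(Y)=0\},\qquad \nu=\min_{F_1,\dots,F_k}\operatorname{rank}\Big(X-\sum_iA_i'F_iB_i\Big). \tag{2}$$

Both minima are over real matrices. A method that comes within any finite factor of the optimal loss must find a perfect fit when $\rho\ge\mu$. A method for the restricted problem must find a feasible matrix when $\rho\ge\nu$.

For small $k$ there are formulas. Demmel (1987) treats the restricted problem with one pair. For two pairs see Mitra (1990) on $\mu$ and Tian (2000) on $\nu$. Tian points out the difficulty of $k\ge3$, and He and Wang (2014) characterize $\nu=0$ for $k=3$. If $k$ is unbounded, both problems contain matrix completion, which is hard (Peeters, 1996; Shitov, 2016). Approximation with general elementwise weights is hard too (Gillis and Glineur, 2011). These reductions do not keep $k$ fixed. We have found no earlier results on how closely $\mu$ and $\nu$ can be approximated for fixed $k\ge3$.

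Some terminology is needed. A *system* $K$ is a finite-dimensional rational space $K_0$ with four subspaces $K_1,\dots,K_4$. A *morphism* $g:K\to\Omega$ is a linear map with $gK_i\subseteq\Omega_i$. A *subsystem* $\tilde K$ has $\tilde K_i\subseteq K_i$ for $i=0,\dots,4$, and its *cost* is the sum of these five codimensions. A *string* of length $r$ is a system with basis $e_1,\dots,e_r,f_1,\dots,f_r$ whose subspaces, in some order, are spanned by

$$\{e_j\},\qquad\{f_j\},\qquad\{e_j+f_j\},\qquad\{e_j+f_{j+1}:j<r\}. \tag{3}$$

For an $r\times r$ matrix $T$, the system $K(T)$ is $\mathbb Q^r\oplus\mathbb Q^r$ with the subspaces $\{(x,0)\}$, $\{(0,x)\}$, $\{(x,x)\}$, $\{(x,Tx)\}$.

Our proofs rest on four published results.

**a:** (Guruswami and Raghavendra, 2009.) Consider $h$ linear equations with integer coefficients, each on three variables. Let $u$ be the least number of equations violated by a real assignment. For every $0<\varepsilon<1/2$ it is NP-hard to distinguish $u\le\varepsilon h$ from $u\ge(1-\varepsilon)h$.

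**b:** (Kazhdan, 1967.) Let $U_1,\dots,U_6$ be the elementary generators of $SL_3(\mathbb Z)$. There is a constant $\kappa\ge1$ such that $\|\xi\|^2\le\kappa\sum_t\|U_t\xi-\xi\|^2$ in every unitary representation, for every $\xi$ orthogonal to the invariant vectors.

**c:** (King, 1994, section 6.) Let $\psi_{ab}:\Gamma\to M_a$ be finitely many linear maps between finite-dimensional complex spaces. Let $w_a\ge0$ be rational, with $\dim\Gamma=\sum w_a\dim M_a$. Assume that $\dim\tilde\Gamma<\sum w_a\dim\tilde M_a$ for every family of subspaces with $\psi_{ab}\tilde\Gamma\subseteq\tilde M_a$, except the zero family and the full family. Then there are inner products for which $\sum_{a,b}\psi_{ab}^*\psi_{ab}=I$ and $\sum_b\psi_{ab}\psi_{ab}^*=w_aI$.

**d:** (Gelfand and Ponomarev, 1972; for arbitrary fields see Medina and Zavadskij, 2004.) Every system is the direct sum of one $K(T)$ and of indecomposables from an explicit list of zero-one normal forms, which we call *discrete*. There is a bounded number of these in each dimension. Apart from a bounded number of spanning vectors they have the form (3), possibly with $f_{j+2}$ in place of $f_{j+1}$. Each therefore has a subsystem of bounded cost that is a direct sum of at most two strings. For three subspaces there are only nine indecomposables, of dimension one or two, and Gaussian elimination finds the decomposition.

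Section 2 gives lower bounds for $\mu$ with four and five pairs. Section 3 gives the lower bound for $\nu$ with five pairs. Sections 4 and 5 give an algorithm with sublinear error for every smaller number of pairs. All constants implied by the $O$-notation are absolute.

## 2: Unrestricted approximation

Put $\Delta=Y-X$. The equation $A_i\Delta B_i'=0$ says that $\Delta$ maps $V_i=\operatorname{im}B_i'$ into $W_i=\ker A_i$. Any two rational subspaces arise in this way, so we specify weights by subspaces.

Let $T$ be an operator on a coordinate space $O$, and let $O_0$ be another coordinate space. In $O\oplus O\oplus O_0$ take

$$\begin{aligned}&V_1=O\oplus0\oplus O_0,&&W_1=O\oplus0\oplus0,\\&V_2=0\oplus O\oplus O_0,&&W_2=0\oplus O\oplus0,\\&V_3=W_3=\{(x,x,0)\},&&V_4=W_4=\{(x,Tx,0)\}.\end{aligned}$$

The first two conditions make $\Delta$ block diagonal with last block zero. All four hold if and only if

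$$\Delta=\operatorname{diag}(Z,Z,0),\qquad ZT=TZ. \tag{4}$$

Now take $h$ equations as in (a), with variables $z_1,\dots,z_v$ and right-hand sides $c_1,\dots,c_h$. Let $O$ have one coordinate for each of the $3h$ occurrences of a variable, ordered by equation. On the occurrences of $z_a$, let $T$ be a single upper triangular Jordan block with eigenvalue $a$. Every $Z$ commuting with $T$ is upper triangular, and its diagonal has a common value $z_a$ on the occurrences of that variable. Every diagonal matrix of this kind commutes with $T$.

Let $D$ be the $h\times3h$ matrix whose row $e$ contains the coefficients of equation $e$ at its three occurrences. Let $J$ be the $3h\times h$ zero-one matrix that assigns occurrences to equations. Both have rank $h$. Choose $C$ with $DCJ=\operatorname{diag}(c_e)$. Choose $P$ of order $3h\times2h$ with $\operatorname{im}P=\ker D$, and $Q$ of order $2h\times3h$ with $\ker Q=\operatorname{im}J$. The rank formula for bordered matrices (Marsaglia and Styan, 1974) gives

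$$\operatorname{rank}\begin{pmatrix}Z-C&P\\Q&0\end{pmatrix}=4h+\operatorname{rank}\big(DZJ-\operatorname{diag}(c_e)\big). \tag{5}$$

The last matrix is upper triangular, with the residuals of the equations on its diagonal. Its rank is at least $u$, and a suitable diagonal $Z$ gives equality.

Let $X$ be the direct sum of two copies of the bordered matrix at $Z=0$. Move the two borders to the end, so that $\dim O_0=4h$. By (4) and (5),

$$n=m=10h,\qquad\mu=8h+2u. \tag{6}$$

A fifth pair makes the border unnecessary, because it permits the familiar encoding of sparse vectors as diagonal matrices (Recht, Fazel and Parrilo, 2010). Take $\dim O=h$, $O_0=0$ and $T=\operatorname{diag}(1,\dots,h)$. Then (4) says that $Z=\operatorname{diag}(y)$ for some vector $y$. Let $V_5$ be spanned by $(\mathbf 1,0)$, where $\mathbf 1$ is the vector of ones. Let $W_5=S\oplus0$, where $S$ is the column space of the $h\times v$ coefficient matrix. The fifth condition is $y\in S$. For $X=-\operatorname{diag}(c_1,\dots,c_h,c_1,\dots,c_h)$ we find

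$$n=m=2h,\qquad\mu=2u. \tag{7}$$

**Theorem 1:** Fix $0<\varepsilon<1/10$, and let $X$ be square of order $n$. With four pairs of weights it is NP-hard to distinguish $\mu\le(4/5+\varepsilon)n$ from $\mu\ge(1-\varepsilon)n$. With five pairs it is NP-hard to distinguish $\mu\le\varepsilon n$ from $\mu\ge(1-\varepsilon)n$.

Proof: Apply (a) to (6) and (7). □

Thus, unless P = NP, no polynomial time method for four pairs comes within a finite factor of the best loss at rank $\rho$. This holds for any norms in (1), even if the method may use rank $(5/4-\varepsilon)\rho$. For five pairs it holds with any constant multiple of $\rho$.

## 3: Restricted approximation

In the restricted problem the unknown matrices are free, so we cannot impose (4). We can only charge for the rank of a commutator. The operator $T=\operatorname{diag}(1,\dots,h)$ is useless for this purpose, since a Cauchy-like matrix can have a commutator of small rank with $T$ and still be far in rank from every diagonal matrix. We first construct six operators for which this cannot happen.

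For a prime $p$, the group $SL_3(\mathbb Z)$ acts doubly transitively on the projective plane over the field with $p$ elements. The functions on this plane with sum zero therefore form an irreducible complex representation of dimension $p^2+p$. It has an invariant inner product, and it has integer matrices in a basis of differences of points.

Take distinct primes $p_1,\dots,p_v$. Call these representations $V_1,\dots,V_v$, and put $V=\bigoplus V_a$. The summands have different dimensions, so they are inequivalent. We write $U_t$ for the action of the generators.

We claim that for every operator $F$ on $V$ there are complex numbers $z_a$ such that $Z=\bigoplus z_aI$ satisfies

$$\operatorname{rank}(F-Z)\le4\kappa\sum_{t=1}^6\operatorname{rank}(FU_t-U_tF). \tag{8}$$

The idea of applying (b) to an orthogonal projector comes from the dimension expanders of Lubotzky and Zelmanov (2008). By itself it gives closeness in Euclidean norm. To obtain closeness in rank we combine it with a filtration of Harder–Narasimhan type and with (c).

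For a subspace $\Gamma$ of a representation put

$$\delta(\Gamma)=\sum_t\big(\dim\Gamma-\dim(\Gamma\cap U_t\Gamma)\big).$$

Let $\Gamma=\{(x,Fx)\}\subseteq V\oplus V$. Then $\delta(\Gamma)$ is the sum in (8).

Among the nonzero invariant subspaces $W$ of $V\oplus V$ that maximize $\dim(\Gamma\cap W)/\dim W$, choose a minimal one $W_1$. Repeat this in the quotient by $W_1$, using the image of $\Gamma$, and continue. We obtain a chain $0=W_0\subset W_1\subset\cdots$ ending in $V\oplus V$. Let $\Gamma_j$ be the image of $\Gamma\cap W_j$ in $W_j/W_{j-1}$. Put

$$n_j=\dim(W_j/W_{j-1}),\qquad\tau_j=\dim\Gamma_j/n_j.$$

By maximality the $\tau_j$ do not increase. The $j$-th piece of $\Gamma\cap U_t\Gamma$ lies in $\Gamma_j\cap U_t\Gamma_j$, and dimensions add over pieces. Hence

$$\sum_j\delta(\Gamma_j)\le\delta(\Gamma). \tag{9}$$

Fix $j$ and write $W_j/W_{j-1}=\bigoplus V_a\otimes M_a$. Its invariant subspaces are the spaces $\bigoplus V_a\otimes\tilde M_a$. In orthonormal bases of the $V_a$, the inclusion of $\Gamma_j$ has components $\psi_{ab}:\Gamma_j\to M_a$. The choice of $W_j$ gives the hypothesis of (c), with $w_a=\tau_j\dim V_a$.

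Use the inner products supplied by (c) on the $M_a$. The representation remains unitary. The first identity in (c) says that the inclusion of $\Gamma_j$ is an isometry. If $\Pi$ is the orthogonal projector on $\Gamma_j$, the second identity then says that $\Pi-\tau_jI$ is orthogonal, in the trace inner product, to $\bigoplus I\otimes\operatorname{End}(M_a)$. By Schur's lemma these are all the operators that commute with the group. We can thus apply (b) to the action by conjugation:

$$n_j\tau_j(1-\tau_j)=\|\Pi-\tau_jI\|^2\le\kappa\sum_t\|\Pi-U_t\Pi U_t^*\|^2\le2\kappa\,\delta(\Gamma_j). \tag{10}$$

The last step holds because the trace of a product of two orthogonal projectors is at least the dimension of the intersection of their ranges.

Let $W$ be the last $W_j$ with $\tau_j>1/2$, or zero if there is none. Let $\alpha$ and $\beta$ be the codimensions of $\Gamma\cap W$ in $W$ and in $\Gamma$. From (9) and (10),

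$$\alpha+\beta=\sum_jn_j\min(\tau_j,1-\tau_j)\le4\kappa\,\delta(\Gamma). \tag{11}$$

Write $W=\bigoplus V_a\otimes\Lambda_a$ with $\Lambda_a\subseteq\mathbb C^2$. If $\Lambda_a$ is a line spanned by some $(1,z)$, put $z_a=z$. Otherwise put $z_a=0$. For $(x,Fx)\in\Gamma\cap W$, the vector $(0,(F-Z)x)$ lies in $W\cap(0\oplus V)$. This space meets $\Gamma$ only in zero, so its dimension is at most $\alpha$. The vectors $x$ in question form a subspace of codimension $\beta$. Therefore $\operatorname{rank}(F-Z)\le\alpha+\beta$, which proves (8).

We return to the equations of (a). Let $o_a\ge1$ be the number of occurrences of $z_a$, and let $L$ be a sufficiently large constant multiple of $v^4$. By Chebyshev's estimates each interval $[\sqrt{o_aL},2\sqrt{o_aL}]$ contains at least $v$ primes. We can thus choose distinct primes with

$$o_aL\le\dim V_a\le6o_aL.$$

Use the integer bases, and reserve $L$ separate coordinates of $V_a$ for each occurrence of $z_a$. For $t=1,2,3$ let $J_t$ consist of the $hL$ unit vectors reserved for the $t$-th occurrences in the equations. Let $D_t$ be diagonal, with the corresponding coefficients each repeated $L$ times. Define

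$$E(F)=\operatorname{diag}(c_eI_L)-\sum_{t=1}^3D_tJ_t'FJ_t,$$

$$R(F)=\operatorname{diag}\big(E(F),\,FU_1-U_1F,\dots,FU_6-U_6F\big). \tag{12}$$

The order $\ell$ of $R(F)$ satisfies $hL\le\ell\le109hL$.

For $Z=\bigoplus z_aI$ the commutators vanish, and $\operatorname{rank}E(Z)$ is $L$ times the number of violated equations. A complex assignment violates at least $u$ equations, as we see by taking real parts. For arbitrary $F$, and $Z$ as in (8), it follows that

$$uL\le\operatorname{rank}E(F)+3\operatorname{rank}(F-Z)\le12\kappa\operatorname{rank}R(F).$$

Consequently

$$uL/(12\kappa)\le\min_F\operatorname{rank}R(F)\le uL. \tag{13}$$

The matrix $F$ occurs fifteen times in (12). Adding a zero term, write $R(F)=R(0)-\sum_{t=1}^{16}G_tFH_t$. We have to express this with five pairs of weights.

Let $S_1,\dots,S_4\subseteq\mathbb R^{16}$ be the subspaces (3) for $r=8$. An operator preserving the first three is $\operatorname{diag}(M,M)$. If it preserves the fourth too, then $M$ commutes with the partially defined shift $e_j\mapsto e_{j+1}$. It then preserves the domain of the seventh power of this shift, which is the line through $e_1$, and so it is scalar. Taking orthogonal complements, we see that the matrices $yx'$ with $x\in S_i$ and $y\perp S_i$ for some $i$ span all matrices of trace zero.

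For $i\le4$ let $A_i'$ and $B_i'$ be basis matrices of $S_i^\perp$ and $S_i$, each tensored with $I_\ell$. Then $\sum_{i\le4}A_i'F_iB_i$ ranges over all $16\times16$ block matrices whose diagonal blocks add up to zero. Let $A_5'$ be the $G_t$ stacked vertically, let $B_5=(H_1,\dots,H_{16})$, and let $X=\operatorname{diag}(R(0),0,\dots,0)$.

A matrix $Y$ is now feasible if and only if its diagonal blocks add up to some $R(F)$. In that case $\operatorname{rank}R(F)\le16\operatorname{rank}Y$. Moreover $\operatorname{diag}(R(F),0,\dots,0)$ is always feasible. With (13) this gives

$$n=m=16\ell,\qquad uL/(192\kappa)\le\nu\le uL. \tag{14}$$

**Theorem 2:** There is an absolute constant $\gamma>0$ such that, for every $0<\varepsilon<\gamma$, it is NP-hard to distinguish $\nu\le\varepsilon n$ from $\nu\ge\gamma n$, for square $X$ of order $n$ and five pairs of weights. In particular it is NP-hard to approximate $\nu$ within any constant factor.

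Proof: The construction takes polynomial time. Apply (a) to (14), using $hL\le n\le1744hL$. We can take $\gamma=10^{-6}/\kappa$. □

## 4: An auxiliary problem for four subspaces

Both of our algorithms solve instances of one problem. We are given an integer $N\ge1$, a system $\Omega$ of dimension $O(N)$, and a bounded number of rational linear maps $\varphi_j$ on $\Omega_0$. Each map has an index $i(j)\in\{0,\dots,4\}$. There are also bounded integers $b_0,\dots,b_4$. We want a system $K$ and a morphism $g:K\to\Omega$ with a large value

$$\operatorname{val}(g)=\sum_j\operatorname{rank}\big(\varphi_jg|K_{i(j)}\big)+\sum_ib_i\dim K_i. \tag{15}$$

Restricting $g$ to a subsystem lowers (15) by at most a constant times the cost.

We shall compete with every morphism $g^*:K^*\to\Omega^c$ with $\dim K^*_0\le cN$. Here $\Omega^c$ is the direct sum of $c$ copies of $\Omega$, and $\varphi_j$ acts on each copy. Grossmann and Woerdeman (2021) use copies in a similar way to define fractional minimal rank.

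The first step is to confine $K^*$ to a short list of summands. That representations of tame quivers can be cut into small pieces is the amenability property studied by Elek (2017) and Eckert (2018). We also need the number of different pieces to be small, and their list to be computable from $\Omega$. Put $d=\lceil N^{1/5}\rceil$ and $D=\lceil N/d\rceil$.

Choose $C_i$ with kernel $\Omega_i$. A morphism $K(T)\to\Omega$ is a map $(x,y)\mapsto G_1x+G_2y$ with

$$C_1G_1=0,\quad C_2G_2=0,\quad C_3(G_1+G_2)=0,\quad C_4G_1+C_4G_2T=0. \tag{16}$$

Let $E_T$ be the $\mathbb Q[\lambda]$-module of row vectors, on which $\lambda$ acts as right multiplication by $T$. Equations (16) are relations of degree at most one among the rows of $G_1$ and $G_2$. They present a module $\mathcal M$ that does not depend on $T$, and morphisms correspond to homomorphisms $\mathcal M\to E_T$. By the Smith form,

$$\mathcal M=\text{free part}\ \oplus\ \bigoplus_j\mathbb Q[\lambda]/(\chi_j),\qquad\chi_{j+1}\mid\chi_j. \tag{17}$$

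The product of the $\chi_j$ divides a nonzero minor of the relation matrix, so it has degree $O(N)$. Put $\chi=\chi_{D+1}$, or $\chi=1$ if there is no such factor. Then $\deg\chi=O(d)$.

Our list $\{K^\alpha\}$ contains the strings and the discrete indecomposables of dimension at most $2d$. It also contains $K(T)$ for the companion matrix $T$ of each prime power dividing $\chi$. The list has $O(d)$ members, of total dimension $O(d^2)$. It can be computed in polynomial time (Villard, 1995; Lenstra, Lenstra and Lovász, 1982).

Decompose $K^*$ as in (d). On the summand $K(T)$, the morphism $g^*$ is a homomorphism $\mathcal M^c\to E_T$. Let $I_1$ be the image of the torsion part, and let $I_0$ be the image of the summands with $j>D$. Then $\chi I_0=0$, and $I_1/I_0$ is generated by $cD$ elements.

Let $T$ vary in the affine space of matrices with the same action on $I_1$. Keep the homomorphism fixed on the torsion part and on a basis of the free part. The resulting morphism depends polynomially on $T$. Thus on a nonempty Zariski open set no rank in (15) is smaller than before. On another nonempty open set $E_T/I_1$ is cyclic. Choose a rational $T$ in both sets.

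Now $E_T/I_0$ is generated by $cD+1$ elements, and so is its homomorphic image $\chi E_T$. Hence all but $cD+1$ of the invariant factors of $T$ divide $\chi$. Those that do give direct sums of listed systems. Each of the others gives a companion matrix, whose system becomes a string at cost one.

There are at most $cN/(2d)$ discrete summands of dimension above $2d$. By (d) each becomes a sum of strings at bounded cost. Finally, a string of length $r$ splits into strings of length at most $d$ when we delete at most $r/d$ of the vectors $e_j+f_{j+1}$. We conclude that some morphism

$$\bigoplus_\alpha(K^\alpha)^{cx^*_\alpha}\to\Omega^c,\quad0\le x^*_\alpha\le N,\quad\text{has value at least}\quad\operatorname{val}(g^*)-O(cN/d). \tag{18}$$

The second step is to bound values by affine functions of the multiplicities. To a morphism $g:K^\alpha\to\Omega$ assign the block diagonal matrix with blocks $\varphi_jg|K^\alpha_{i(j)}$. These matrices form a computable linear space $\mathcal A_\alpha$. They have $a_\alpha$ columns, where $a=\sum a_\alpha=O(d^2)$. Put $\beta_\alpha=\sum_ib_i\dim K^\alpha_i$.

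A morphism into $\Omega$ from a sum with multiplicities $x_\alpha$ has value $\operatorname{rank}M+\sum x_\alpha\beta_\alpha$. Here $M$ consists of $x_\alpha$ blocks from each $\mathcal A_\alpha$, placed side by side. For a subspace $H$ of their common target define

$$Q_\alpha(H)=\{q:\mathcal A_\alpha q\subseteq H\},\qquad f_H(x)=\dim H+\sum_\alpha x_\alpha\big(\operatorname{codim}Q_\alpha(H)+\beta_\alpha\big). \tag{19}$$

For a morphism into $\Omega^c$, each block is a stack of $c$ members of $\mathcal A_\alpha$, and it maps $Q_\alpha(H)$ into $H^c$. With multiplicities $cx$ the value is therefore at most $cf_H(x)$. This is the usual bound from the theory of noncommutative rank (Fortin and Reutenauer, 2004). By (18),

$$f_H(x^*)\ge\operatorname{val}(g^*)/c-O(N/d)\qquad\text{for every }H. \tag{20}$$

We next show that one of these bounds is attained, with $c=1$, near any given integer vector $x\ge0$. For $s=0,\dots,a+1$ form a matrix $M_s$ with multiplicities $x+s\mathbf 1$. Its blocks are random, and $M_{s+1}$ is $M_s$ with one new block of each type. Put $Q_{\alpha s}=Q_\alpha(\operatorname{im}M_s)$. Let $Q_s$ be the direct sum of these spaces over the blocks of $M_s$, and let $H_s=M_sQ_s$.

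Draw the coordinates of the blocks from a sufficiently large range of integers, of polynomial size. By the lemma of Schwartz (1980), with probability at least $1/2$ both of the following statements hold for all relevant $s$ and $\alpha$.

(i) $M_s$ has the largest rank possible for its multiplicities.

(ii) If the new block of type $\alpha$ in $M_{s+1}$ maps $Q_{\alpha s}$ into $H_s$, then every member of $\mathcal A_\alpha$ does.

In a linear space of matrices, every member maps the kernel of a member of maximal rank into its image (Flanders, 1962). Apply this to the members with a single nonzero block. By (i) we obtain $\ker M_s\subseteq Q_s$.

The spaces $Q_{\alpha s}$ increase with $s$, and their dimensions add up to at most $a$. For some $s\le a$ we thus have $Q_{\alpha s}=Q_{\alpha,s+1}$ for all $\alpha$. Let $A$ be the new block of type $\alpha$, and let $q\in Q_{\alpha s}$. Then $Aq=M_sy$ for some $y$. The vector $(y,-q)$, padded with zeroes, lies in $\ker M_{s+1}\subseteq Q_{s+1}$. Hence $y\in Q_s$ and $Aq\in H_s$.

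By (ii), $\mathcal A_\alpha Q_{\alpha s}\subseteq H_s$. Since $H_s\subseteq\operatorname{im}M_s$, this gives $Q_\alpha(H_s)=Q_{\alpha s}$. Also $\operatorname{rank}M_s=\dim H_s+\operatorname{codim}Q_s$, because $\ker M_s\subseteq Q_s$. The morphism $g$ belonging to $M_s$ therefore satisfies

$$\operatorname{val}(g)=f_H(x+s\mathbf 1),\qquad H=H_s,\quad s\le a. \tag{21}$$

We can test (21), and draw again if it fails for every $s$.

The third step is a gradient search. The gradients of the $f_H$ are integer vectors, whose $\ell_1$-norms are bounded by a positive integer $G=O(d^2)$. Start at $x=0$. At each iteration obtain $g$ and $H$ from (21), applied to $\lfloor x\rfloor$. Then

$$\operatorname{val}(g)\ge f_H(x)-(a+1)G=f_H(x)-O(d^4). \tag{22}$$

Replace $x$ by $x+G^{-2}\nabla f_H$, and truncate its coordinates to $[0,N]$. If $f_H(x^*)\ge f_H(x)+1$, this move lowers $\|x-x^*\|^2$ by at least $G^{-2}$. The initial squared distance is $O(dN^2)$. Thus among the first $O(dN^2G^2)$ iterations there is one with

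$$f_H(x)>f_H(x^*)-1. \tag{23}$$

We return the best morphism found. The algorithm itself does not use $c$, $g^*$ or $x^*$.

**Theorem 3:** In expected time polynomial in $N$ and the size of the data we can compute a rational morphism $g:K\to\Omega$ such that

$$\operatorname{val}(g)\ge\operatorname{val}(g^*)/c-O(N^{4/5})$$

for every $c\ge1$ and every morphism $g^*:K^*\to\Omega^c$ with $\dim K_0^*\le cN$.

Proof: Combine (20), (22) and (23). The error is $O(N/d+d^4)$. □

## 5: Fewer pairs of weights

The minima in (2) are attained at real algebraic matrices, by Tarski's transfer principle. They are thus attained over a number field $\mathbb L$, say of degree $c$. A morphism over $\mathbb L$ into $\Omega\otimes\mathbb L$ is also a rational morphism into $\Omega^c$, with all ranks and dimensions multiplied by $c$. Theorem 3 therefore competes with the real optimum. We take $N=n+m$.

Consider first the restricted problem with four pairs. Define

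$$\Omega_0=\Big\{(v,w_1,\dots,w_4):w_i\in\operatorname{im}A_i',\ Xv=\sum w_i\Big\},$$

and let $\Omega_i$ be the subspace on which $B_iv=0$ and $w_i=0$. Let $\pi$ and $\pi_i$ be the coordinate maps $v$ and $w_i$. Put

$$e_i=\dim(K_0/K_i)-\operatorname{rank}B_i\pi g,\qquad\operatorname{val}(g)=\operatorname{rank}\pi g-\sum_{i=1}^4e_i. \tag{24}$$

This has the form (15). For an optimal $Y=X-\sum A_i'F_iB_i$, take $K_0=\ker Y$ and $K_i=K_0\cap\ker B_i$, and let $g$ be given by $w_i=A_i'F_iB_iv$. Then all $e_i$ vanish and the value is $m-\nu$.

Conversely, let $g$ be any morphism. Both $B_i\pi g$ and $\pi_ig$ are defined on $K_0/K_i$, where the first has a kernel of dimension $e_i$. Choose $F_i$ so that $A_i'F_iB_i\pi g=\pi_ig$ on a complement of this kernel. For the resulting $Y$ we have $\operatorname{rank}Y\pi g\le\sum e_i$. Therefore

$$\operatorname{rank}Y\le m-\operatorname{val}(g). \tag{25}$$

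Now consider the unrestricted problem with three pairs. Use the subspaces $V_i=\operatorname{im}B_i'$ and $W_i=\ker A_i$, and let $\mathcal H$ be the space of all $Z$ with $ZV_i\subseteq W_i$ for each $i$. The perfect fits are the matrices $X-Z$ with $Z\in\mathcal H$.

Decompose both triples of subspaces by (d), and group equal summands. A matrix $Z$ then has at most $10\times10$ blocks. The map taking $Z$ to the three induced maps $V_i\to\mathbb Q^n/W_i$ is a direct sum of at most 81 fixed linear maps, each tensored with an identity. Apply fixed generalized inverses of these maps. For any $Z_0$ we obtain a correction whose blocks are combinations of a bounded number of submatrices of the induced maps. So, for an absolute integer $C$, we can compute $Z\in\mathcal H$ with

$$\operatorname{rank}(Z-Z_0)\le C\sum_{i=1}^3\operatorname{rank}A_iZ_0B_i'. \tag{26}$$

Let $\Omega_0=\mathbb Q^m\oplus\mathbb Q^n$, with coordinate maps $\pi$ and $\bar\pi$. Let $\Omega_i=V_i\oplus W_i$ for $i\le3$, and let $\Omega_4$ be the graph of $X$. Put

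$$e_0=\dim K_0-\operatorname{rank}\pi g,\qquad e_i=\dim V_i-\operatorname{rank}(\pi g|K_i),$$

$$\operatorname{val}(g)=\operatorname{rank}(\pi g|K_4)-e_0-C\sum_{i=1}^3(e_0+e_i). \tag{27}$$

Every rank has a positive integer coefficient, so this has the form (15) up to a term that does not depend on $K$ or $g$. For an optimal $Z$, take $K_0=\mathbb L^m$, $K_i=V_i\otimes\mathbb L$, $K_4=\ker(X-Z)$ and $g(v)=(v,Zv)$. The value is $m-\mu$.

Conversely, given $g$, choose $Z_0$ with $\operatorname{rank}(Z_0\pi g-\bar\pi g)\le e_0$. Then $\operatorname{rank}A_iZ_0B_i'\le e_0+e_i$. The nullity of $X-Z_0$ is at least $\operatorname{rank}(\pi g|K_4)-e_0$. Correcting $Z_0$ by (26) gives a perfect fit that satisfies (25).

In this case we can first reduce $N$ to $O(\mu)$. Applying (26) to $Z_0=X$ gives a perfect fit $Y_0$ of rank $r\le3C\mu$. If $r=0$ we are done. Otherwise consider the space that indexes the copies of one indecomposable. The rows, respectively columns, of the corresponding blocks of $Y_0$ span a subspace of dimension at most $2r$ in it.

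Projecting on these subspaces gives idempotents $P$ and $\bar P$, of rank $O(r)$, that preserve the $V_i$ and the $W_i$ and satisfy $\bar PY_0P=Y_0$. If $Y$ is a perfect fit, so is $\bar PYP$. We may thus work on the images of $P$ and $\bar P$, and extend the result by zero.

The same reduction works for the restricted problem with four pairs of diagonal weights, which is matrix completion with four unknown submatrices. The rows and the columns each fall into 16 classes, and every block is either free or fixed. Setting the free blocks to zero gives a feasible $Y_0$ of rank at most $256\nu$. We project within each class as before.

**Theorem 4:** For rational data the following rational matrices $Y$ can be computed in expected polynomial time.

a: With at most three pairs, a perfect fit with $\operatorname{rank}Y\le\mu+O(\mu^{4/5})$.

b: With at most four pairs, a matrix $Y=X-\sum A_i'F_iB_i$ with $\operatorname{rank}Y\le\nu+O((n+m)^{4/5})$. If the weights are diagonal, the error is $O(\nu^{4/5})$.

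Proof: Add zero weights if there are fewer pairs. Reduce the size where indicated, apply theorem 3 to (27) or (24), and use (25). □

Theorems 1, 2 and 4 locate the boundary. Unless NP-hard problems can be solved in expected polynomial time, an error $o(n+m)$ is attainable for $\mu$ exactly when $k\le3$, and for $\nu$ exactly when $k\le4$. We do not claim that the exponent $4/5$ is the best one, and we do not know whether $\mu$ can be approximated within some constant factor for four pairs. Theorem 4 concerns rank only, and gives no guarantee on a positive loss.
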